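# A Gauss–Markov Theorem for Arbitrary Hypothesis Classes: Learning and Evaluation without Independent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise that is driven by a hidden state need not be independent, and it need not even be mixing. This paper determines what can be learned and evaluated when the noise is only known to have mean zero and bounded covariance. For an arbitrary hypothesis class and loss metric, the minimax risk equals the value of one convex program up to a factor of four, and minimizing a quadratic score attains this bound. For a finite class $\mathcal F$, the value is given by a spectral formula up to a factor of order $\log|\mathcal F|$. This factor is necessary in general and disappears for symmetric convex classes. The theory extends to binary labels that are exactly pairwise independent. It shows that independence of the noise is worth at most a constant factor, in all linear prediction tasks over a norm ball, precisely when the norm has type 2. Kernel classes therefore keep their rates, whereas Barron classes suffer the curse of dimensionality. For VC dimension $D$, the worst-case classification error has order $n^{-1/(D+1)}$.

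## 1 Introduction

Consider labels generated at given inputs $x_1,\dots,x_n$ by

$$y_i=f(x_i)+\epsilon_i,\qquad \mathbb E\,\epsilon=0,\qquad \operatorname{Cov}(\epsilon)\preceq I, \tag{1}$$

where $f$ belongs to a known class $\mathcal F$. Nothing else is assumed. The noise variables may be arbitrarily dependent, and their joint law may vary with $f$ and with the inputs. These conditions suffice for the weak law of large numbers. They hold, after rescaling, whenever the noise has summable autocovariances.

Görnitz et al. [1] argue that independence is untenable in brain-computer interfacing, where a participant's hidden state corrupts many labels together. Their generalization bound assumes independent observations, and they suggest mixing conditions as a relaxation. Later theory has largely followed that route, building on [2] and treating $\beta$- and $\rho$-mixing [3], strong mixing [4] and Dobrushin's condition [5]. Other work keeps the examples independent and lets the noise depend on the input [6], or takes dependent noise that is independent of randomly drawn inputs [7]. None of these settings covers a general hidden state that persists through a session and interacts with the inputs.

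Model (1) allows such a state, and raises two questions:

1. How accurately can a given class be learned, and by which method?
2. How accurately can given classifiers be evaluated on such labels?

For a linear space and linear unbiased estimators, the Gauss–Markov theorem gives the answer [8]. The answer is also known when linear estimators are nearly minimax under Gaussian noise, because their risk depends only on the noise covariance. This covers quadratically convex orthosymmetric sets [9] and, up to logarithms, ellitopes [10]. Neykov [11] studies type 2 bodies in the Gaussian model. For general classes, independent Gaussian noise leads to rates governed by metric entropy [12]. To our knowledge, no general counterpart was available for (1).

This paper supplies one. Theorem 1 characterizes the minimax risk up to a factor of four. Theorem 2 gives a spectral formula for it, with a logarithmic loss that is optimal. Theorem 3 transfers the theory to pairwise independent binary labels. Theorem 4 identifies the norms for which independence is immaterial. Section 4 derives sharp rates for several standard classes.

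Several ideas come from elsewhere. Quadratic certificates for moment problems are classical [13], and the duality in Theorem 2(c) is a form of Pietsch domination [14]. The pairwise constraints below resemble the classical adversary method [15]. The spectral quantity and the multiplicative updates are related to Feldman's characterization of statistical query complexity [16]. Keeping adaptive measurements independent of the noise is in the spirit of replicable algorithms [17]. The construction of binary labels uses Krivine's rounding [18].

## 2 Learning Methodology

Each $f\in\mathcal F$ has a mean label vector $\boldsymbol f\in\mathbb R^n$, and the learner observes $Y=\boldsymbol f+\epsilon$. An estimator $T$, possibly randomized, takes values in a pseudometric space that contains $\mathcal F$, with distance $d$. Put

$$\operatorname{risk}(T,f):=\sup_{\epsilon\text{ as in (1)}}\mathbb E\,d(T(Y),f)^2,\qquad R:=\inf_T\sup_{f\in\mathcal F}\operatorname{risk}(T,f).$$

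We assume that $\mathcal F$ is totally bounded for $|\boldsymbol f-\boldsymbol g|+d(f,g)$, where $|\cdot|$ is the Euclidean norm. Since $d$ is arbitrary, any positive definite covariance bound $\Sigma$ reduces to (1) on replacing $Y$ by $\Sigma^{-1/2}Y$.

We write $\|v\|_A^2:=v^\top Av$. Matrix norms are operator norms, priors are finitely supported, and $c,C$ denote positive universal constants. The methodology has four steps.

### 2.1 Step 1: The Least Favorable Latent State

A *confusion* is a finitely supported random triple $(f,f',Y)$ in $\mathcal F\times\mathcal F\times\mathbb R^n$ such that

$$(f,f',Y)\overset{\text{law}}=(f',f,Y),\qquad \mathbb E[Y\mid f]=\boldsymbol f,\qquad \operatorname{Cov}(Y\mid f)\preceq I.$$

Here a second hypothesis $f'$ acts as the latent state of the noise, and the labels do not reveal which of the two is the signal. Define

$$V:=\sup_{\text{confusions}}\mathbb E\,d(f,f')^2 .$$

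For finite $\mathcal F$, this is a semidefinite program. Its variables $p_{fg},z_{fg},M_{fg}$ are symmetric in $(f,g)$, and $p_f:=\sum_gp_{fg}$:

$$\begin{aligned}\max\ \sum_{f,g}p_{fg}\,d(f,g)^2\quad\text{s.t.}\quad&\sum_{f,g}p_{fg}=1,\qquad\begin{pmatrix}p_{fg}&z_{fg}^\top\\ z_{fg}&M_{fg}\end{pmatrix}\succeq0,\\ &\sum_gz_{fg}=p_f\boldsymbol f,\qquad\sum_gM_{fg}\preceq p_f(I+\boldsymbol f\boldsymbol f^\top).\end{aligned}$$

Indeed, the moments of a confusion give a feasible point. Conversely, a feasible point gives a confusion with $Y=z_{ff'}/p_{ff'}$.

### 2.2 Step 2: Quadratic Scores

The dual program assigns to each hypothesis a score

$$q_f(y)=a_f+\langle b_f,y-\boldsymbol f\rangle+\|y-\boldsymbol f\|_{A_f}^2,\qquad A_f\succeq0,$$

subject to

$$q_f(y)+q_g(y)\ge2\,d(f,g)^2\qquad\text{for all }f,g,y. \tag{2}$$

The *minimum-score estimator* is $\widehat f\in\operatorname{argmin}_gq_g(Y)$. By (2),

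$$d(\widehat f,f)^2\le q_f(Y),\qquad\text{so that}\qquad\operatorname{risk}(\widehat f,f)\le a_f+\operatorname{tr}A_f. \tag{3}$$

Only the score of the true hypothesis enters this bound. No union bound is needed, which is why second moments suffice.

### 2.3 Step 3: Explicit Weights

For a prior $\mu$ on $\mathcal F$, let $\operatorname{Cov}_\mu$ be the covariance matrix of $\boldsymbol f$. Define the *spectral spread*

$$W:=\sup_\mu\ \frac{\mathbb E_{(f,f')\sim\mu\otimes\mu}\,d(f,f')^2}{\max(1,\|\operatorname{Cov}_\mu\|)} .$$

It is large when some prior is widely spread in the loss metric although no single linear measurement varies much under it.

Suppose that $|\mathcal F|=N\ge2$. A *probe* is a pair $(m,A)$, where $m$ lies in the convex hull of the label vectors, $A\succeq0$ and $\operatorname{tr}A\le1$. For a given probe, put

$$u_f:=A^{1/2}(\boldsymbol f-m),\qquad r_f:=\sqrt{1+|u_f|^2},\qquad\psi_f:=\Big(\frac{u_f}{r_f},\frac1{r_f},\log r_f\Big).$$

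The probe is *balanced for* $\mu$ if

$$d(f,g)^2\le2W(r_f^2+r_g^2)\ \text{ for all }f,g,\qquad\text{and}\qquad\sum_f\mu(f)\frac{u_f}{r_f}=0. \tag{4}$$

Lemma 5 below shows that balanced probes exist. Fix a Borel rule for selecting one.

**Algorithm 1** Weight matrix of a hypothesis $f$

1. Let $\mu_0$ be uniform on $\mathcal F$, and put $\tau:=\lceil43\log N\rceil$.
2. For $t=0,\dots,\tau-1$:
   - select a probe $(m_t,A_t)$ balanced for $\mu_t$, with associated vectors $\psi_g^t$;
   - draw $Z_t\sim\mathcal N(\psi_f^t,I)$;
   - set $\mu_{t+1}(g)\propto\mu_t(g)\exp(-|Z_t-\psi_g^t|^2/2)$.
3. Return $\bar A_f:=\mathbb E_f\sum_{t<\tau}A_t$, the expectation being over this simulation.

The simulation never sees the labels. The resulting estimator is

$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\|Y-\boldsymbol f\|_{\bar A_f}. \tag{5}$$

### 2.4 Step 4: Evaluation

For labels in $\{\pm1\}$, a classifier $h\in\{\pm1\}^n$ has expected accuracy $\frac12+\frac1{2n}\langle h,\boldsymbol f\rangle$. Evaluating all classifiers in a family $\mathcal H$ is therefore an instance of the preceding steps, with

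$$d(f,g):=\max_{h\in\mathcal H}\frac1n\,|\langle h,\boldsymbol f-\boldsymbol g\rangle|. \tag{6}$$

## 3 Theoretical Analysis

The first result says that quadratic scores are essentially the only estimators one needs. Complete proofs of all results in this section are in the supplemental material.

**Theorem 1** (Gauss–Markov theorem for arbitrary classes)**.** *For every class and every pseudometric,*

$$V/4\ \le\ R\ \le\ V .$$

*If $\mathcal F$ is finite, a minimum-score estimator has risk at most $V$. Moreover, in that case, for every estimator $T$ with finite risks there is a minimum-score estimator with*

$$\operatorname{risk}(\widehat f,f)\le4\operatorname{risk}(T,f)\qquad\text{simultaneously for all }f\in\mathcal F .$$

*Sketch of Proof.* Under a confusion, an estimator is equally far from $f$ and $f'$ on average. Conversely, the Lagrange multipliers of the moment constraints give scores satisfying (2). □

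The program for $V$ has a separate matrix constraint for each hypothesis. The next theorem replaces all of them by one eigenvalue.

**Theorem 2** (Spectral formula)**.** *Always $W\le V$. Furthermore:*

*(a) If $2\le|\mathcal F|=N<\infty$, then $V\le CW\log N$, and the estimator (5) has risk at most $CW\log N$.*

*(b) For every $k\ge2$, some class of size $N=2^k$ has $V\ge\frac18W\log_2N>0$.*

*(c) Let $\mathcal F=-\mathcal F$ be a compact convex set in a finite-dimensional vector space. Let $f\mapsto\boldsymbol f$ be linear, and let $d$ come from a seminorm. Put*

$$S:=\sup\big\{\mathbb E_\mu d(f,0)^2:\ \mathbb E_\mu\boldsymbol f\boldsymbol f^\top\preceq I\big\}.$$

*Then $S\le W\le V\le4S$. For a single matrix $A\succeq0$, weighted least squares, $\operatorname{argmin}_{f\in\mathcal F}\|Y-\boldsymbol f\|_A$, has risk at most $4S$.*

*Sketch of Proof.* For (a), compare the simulations of Algorithm 1 under two distant hypotheses. The second condition in (4) forces them to separate within $O(\log N)$ rounds. The first condition converts this separation into an inequality of the form (2). Part (b) uses paths in a binary tree. Part (c) uses that $(f-f')/2$ belongs to $\mathcal F$. □

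Part (a) rests on the following fixed-point lemma.

**Lemma 5** (Balanced probes)**.** *For a finite class, every prior admits a balanced probe, and the probe can be chosen as a Borel function of the prior.*

The lower bounds do not depend on unbounded noise. Suppose that every $\boldsymbol f$ lies in $[-\beta,\beta]^n$, with $\beta<1$. Let $R^{\rm bin}$ be the minimax risk when $Y\in\{\pm1\}^n$ has mean $\boldsymbol f$ and pairwise independent coordinates. This includes a classifier $h$ observed through pairwise independent flips of rate exactly $\eta\in(0,\frac12)$, for which $\boldsymbol f=(1-2\eta)h$. Let $V^\square$ be defined like $V$, using only confusions with $Y\in[-1,1]^n$.

**Theorem 3** (Binary labels)**.** *We have*

$$\frac{(1-\beta)^2}{12}\,V^\square\ \le\ R^{\rm bin}\ \le\ V^\square .$$

*If $\beta\le1/3$, then also $W\le V^\square\le V$.*

*Sketch of Proof.* Use the confusion with constant probability. With the remaining probability, use labels whose correlations cancel those of the confusion exactly. □

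Finally, we ask when independence matters. Let $\mathcal F$ be the unit ball of a finite-dimensional normed space $E$. A *linear task* consists of linear maps $X$ and $X'\ne0$ from $E$ to Euclidean spaces, which represent training and test inputs. It has $\boldsymbol f=Xf$ and $d(f,g)=|X'(f-g)|$. Let $R^{\rm iid}\le R$ be the minimax risk when $\epsilon\sim\mathcal N(0,I)$, and define

$$\kappa(E):=\sup_{\text{linear tasks}}R/R^{\rm iid}.$$

The Gaussian type 2 constant $T_2(E)$ is the least $T$ such that $\mathbb E\|\sum_i\gamma_iv_i\|^2\le T^2\sum_i\|v_i\|^2$ for all finite sequences in $E$. Here and below, the $\gamma_i$ are independent standard Gaussians.

**Theorem 4** (When independence matters)**.** *There is a universal nondecreasing finite function $\varphi$ such that, in every dimension,*

$$\kappa(E)\le C\,T_2(E)^2\qquad\text{and}\qquad T_2(E)\le\varphi(\kappa(E)).$$

*Sketch of Proof.* Type 2 lets us replace the prior in Theorem 2(c) by a Gaussian prior that mostly stays in $\mathcal F$. Conversely, a bound on $\kappa$ gives cotype 2 for the dual of every subspace, and Pisier's theorem then gives type 2. □

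## 4 Case Studies

We now compute rates for some standard classes. Regression uses the loss $|\widehat{\boldsymbol f}-\boldsymbol f|^2/n$. The middle column lists classical bounds for comparison.

| Problem | Independent noise (Gaussian or binary) | Model (1) |
|---|---|---|
| Ball of any kernel space | $R^{\rm iid}$ | $\Theta(R^{\rm iid})$ |
| Barron class in dimension $D$ | $O(\sqrt{\log n/n})$ | $\Theta_D(n^{-2/(D+2)})$ |
| Bounded variation | $\Theta(n^{-2/3})$ | $\Theta(n^{-1/2})$ |
| Monotone functions | $\Theta(n^{-2/3})$ | $\Theta(n^{-2/3})$ |
| VC dimension $D$, worst case | $O(D\log n/n)$ | $\Theta(n^{-1/(D+1)})$ |
| Evaluating $M$ orthogonal classifiers | $O(\log(2M)/n)$ | $\Theta(M/n)$ |

### 4.1 Kernel Methods and Sparse Models

Hilbert spaces have $T_2=1$. Hence Theorem 4, applied to the span of the inputs, gives the first row for every kernel.

Next, let $\mathcal F\subset\mathbb R^n$ be compact, convex and invariant under sign changes of the coordinates $\theta_j$ in some orthonormal basis. Let $d$ be Euclidean. Then *a linear estimator is minimax within a factor of two*, with no assumption of quadratic convexity.

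To see this, take $a$ and $A$ from (A.4) below and put $s_j:=\min(A_{jj},1)$. Average (A.4) over sign changes. Since $\mathcal F$ is closed under setting coordinates to zero, we obtain $\sum_j(1-s_j)\theta_j^2\le a$ on $\mathcal F$. Multiplying the $j$th coordinate of $Y$ by $s_j$ therefore has risk at most

$$\sum_j(1-s_j)^2\theta_j^2+\sum_js_j^2\ \le\ a+\operatorname{tr}A=S .$$

Symmetric priors give $W\ge2S$ for Euclidean loss, so $S\le2R$.

For a Barron-type class [19], take a regular grid of $n$ points on the $D$-dimensional torus. Let $\phi_\omega$ be the real Fourier basis, normalized by $|\phi_\omega|^2=n$, and put

$$\mathcal F=\Big\{\sum_\omega\theta_\omega\phi_\omega:\ \sum_\omega(1+|\omega|)\,|\theta_\omega|\le1\Big\}.$$

There are $k\asymp_DL^D$ frequencies with $|\omega|\le L$. Projection onto them has risk at most $k/n+L^{-2}$. The uniform prior on the corresponding functions $\pm\phi_\omega/(1+L)$ has covariance norm $n/(k(1+L)^2)$ and spread $2/(1+L)^2$. Choosing $L=n^{1/(D+2)}$ gives the second row. Thus the dimension-free rate of this class does not survive when the noise is merely uncorrelated.

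### 4.2 Bounded Variation and Monotone Functions

Both classes have rate $n^{-2/3}$ under independent Gaussian noise [20, 21]. In model (1) their rates differ.

Let $\mathcal F$ consist of the vectors in $[-1,1]^n$ with total variation at most $2$, and put $b=\lfloor\sqrt n\rfloor$. Averaging over blocks of length $b$ has risk at most $(4b+\lceil n/b\rceil)/n$. The indicator of a uniformly random full block, with a random sign, has covariance at most $I$ and spread $2b/n$. Hence $R\asymp n^{-1/2}$.

Now let $0\le f_1\le\dots\le f_n\le1$. With $j\le i$ and $k\le n-i+1$ ranging over powers of two, put

$$\widehat f_i:=\max_j\min_k\frac1{j+k}\Big(\sum_{t=i-j+1}^iY_t+\sum_{t=i}^{i+k-1}Y_t\Big).$$

Fix $k$, and bound the squared maximum of the left noise terms by the sum of their squares. Since $\sum_jj/(j+k)^2\le3/k$, we obtain

$$\mathbb E(\widehat f_i-f_i)_+^2\le3(f_{i+k-1}-f_i)^2+12/k .$$

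Let $k_i$ be the largest admissible $k$ with $f_{i+k-1}-f_i\le k^{-1/2}$. The last bound is then at most $15/k_i$. If $k_i=k$, either $i>n-2k+1$ or $f_{i+2k-1}-f_i>(2k)^{-1/2}$. At most $2k+(2k)^{3/2}$ indices have this property. Splitting at $k=n^{2/3}$ gives $\sum_i1/k_i\le Cn^{1/3}$. The negative part of the error is handled by fixing $j$ instead. Hence $R\asymp n^{-2/3}$.

### 4.3 Classification

Let the labels be flipped pairwise independently at rate $1/3$, so that $\boldsymbol f=h/3$. Let $d^2$ be the fraction of inputs on which two classifiers disagree. *The largest minimax error over classes of VC dimension $D\ge1$ and over inputs is $\Theta(n^{-1/(D+1)})$, with universal constants.*

For the upper bound, Haussler's theorem [22] gives a $\delta$-cover in normalized Hamming distance of size $K\le e(D+1)(2e/\delta)^D$. Project $Y$ onto the span of the cover and take signs. The expected error is at most $4\delta+9K/n$. Choose $\delta=4en^{-1/(D+1)}$, the claim being trivial if this exceeds one.

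For the lower bound, choose a prime $q$ between $n^{1/(D+1)}$ and $4n^{1/(D+1)}$. Take the hyperplanes of $D$-dimensional projective space over $\mathbb F_q$; compare the class of lines in [16]. A set of points is shattered exactly when it is linearly independent and has size at most $D$, so the VC dimension is $D$.

The space has $P\ge q^D$ points, so we can choose $n$ inputs that use each point at most $q$ times. On the $P$ points, the indicator of a uniformly random hyperplane has covariance

$$\frac{q^{D-1}}P\Big(I-\frac1P\mathbf 1\mathbf 1^\top\Big)\preceq\frac1qI .$$

The uniform prior therefore has $\|\operatorname{Cov}_\mu\|\le4/9$. Each point is covered with a probability $p\in[1/(q+1),1/q]$, so $W\ge2p(1-p)\ge1/(q+1)$. Theorem 3 gives the claim.

### 4.4 Evaluation

Let $\mathcal F=[-\frac13,\frac13]^n$, and let $\mathcal H$ in (6) consist of $M$ orthogonal classifiers. Summing variances shows that the empirical correlations $\langle h,Y\rangle/n$ have risk at most $M/n$. The uniform prior on the vectors $\pm\frac13\sqrt{M/n}\,h$, for $h\in\mathcal H$, has covariance at most $I$ and gives $S\ge M/(9n)$. By Theorems 2 and 3, no evaluation procedure improves on the order $M/n$, even with pairwise independent binary labels.

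## 5 Conclusion

When label noise is constrained only by its first two moments, the minimax risk is determined within a factor of four by how far apart two hypotheses can be while each serves as the latent state of the other's noise. Quadratic scores attain this bound, and one spectral ratio describes it up to an optimal logarithm. For norm balls, type 2 is exactly the condition under which independence can be dropped in all linear tasks.

Three limitations remain. The inputs are fixed. The general program has size polynomial in $n$ and $|\mathcal F|$, so it does not give efficient algorithms for exponentially large classes. The least favorable noise has a persistent latent state, so the lower bounds do not apply when a mixing rate is known.

## References

[1] N. Görnitz, A. K. Porbadnigk, A. Binder, C. Sannelli, M. Braun, K.-R. Müller, and M. Kloft, "Learning and evaluation in presence of non-i.i.d. label noise," in *AISTATS*, 2014.

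[2] M. Mohri and A. Rostamizadeh, "Rademacher complexity bounds for non-i.i.d. processes," in *NIPS*, 2008.

[3] N. Deb and D. Mukherjee, "Trade-off between dependence and complexity for nonparametric learning: an empirical process approach," arXiv:2401.08978, 2024.

[4] F. A. Scholze and A. Steland, "On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity," arXiv:2412.01635, 2024.

[5] Y. Dagan, C. Daskalakis, N. Dikkala, and S. Jayanti, "Learning from weakly dependent data under Dobrushin's condition," in *COLT*, 2019.

[6] Y. Zhu, J. Zhang, A. Gangrade, and C. Scott, "Label noise: ignorance is bliss," arXiv:2411.00079, 2024.

[7] Y. Yang, "Nonparametric regression with dependent errors," *Bernoulli*, vol. 7, 2001.

[8] A. C. Aitken, "On least squares and linear combination of observations," *Proc. Roy. Soc. Edinburgh*, vol. 55, 1935.

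[9] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, 1990.

[10] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, 2018.

[11] M. Neykov, "Polynomial-time near-optimal estimation over certain type-2 convex bodies," preprint.

[12] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[13] K. Isii, "On sharpness of Tchebycheff-type inequalities," *Ann. Inst. Statist. Math.*, vol. 14, 1962.

[14] A. Pietsch, "Absolut $p$-summierende Abbildungen in normierten Räumen," *Studia Math.*, vol. 28, 1967.

[15] S. Aaronson, "Lower bounds for local search by quantum arguments," *SIAM J. Comput.*, vol. 35, 2006.

[16] V. Feldman, "A general characterization of the statistical query complexity," in *COLT*, 2017.

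[17] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *STOC*, 2022.

[18] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.

[19] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[20] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, 1998.

[21] P. C. Bellec and A. B. Tsybakov, "Sharp oracle bounds for monotone and convex regression through aggregation," *J. Mach. Learn. Res.*, vol. 16, 2015.

[22] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

[23] G. Pisier, "Holomorphic semi-groups and the geometry of Banach spaces," *Ann. of Math.*, vol. 115, 1982.

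[24] B. Maurey and G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Math.*, vol. 58, 1976.

# Supplemental Material

## A Proofs

*Proof of Theorem 1.* For any confusion and any estimator $T$, the triangle inequality and symmetry give

$$\mathbb E\,d(f,f')^2\le4\,\mathbb E\,d(T(Y),f)^2\le4\,\mathbb E\operatorname{risk}(T,f). \tag{A.1}$$

Hence $V\le4R$.

Now let $\mathcal F$ be finite. Suppose that numbers $\rho_f$ satisfy $\mathbb E\,d(f,f')^2\le\mathbb E\rho_f$ for all confusions. We claim that there are scores satisfying (2) with $a_f+\operatorname{tr}A_f=\rho_f$.

For vectors $v_g$ and symmetric matrices $M_g$, let $\Phi(v,M)$ be the supremum of $\mathbb E[d(f,f')^2-\rho_f]$ over finitely supported triples, symmetric in $(f,f')$, such that for all $g$,

$$\mathbb E\big[(Y-\boldsymbol g)\mathbf 1_{f=g}\big]=v_g,\qquad\mathbb E\big[\big((Y-\boldsymbol g)(Y-\boldsymbol g)^\top-I\big)\mathbf 1_{f=g}\big]\preceq M_g .$$

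The function $\Phi$ is concave, bounded above and nondecreasing in $M$, and $\Phi(0,0)\le0$. It is finite near the origin, as is seen by taking $f=f'$ uniform and $Y=\boldsymbol f+|\mathcal F|v_f$. It therefore has a supergradient $(b,A)$ at the origin, with all $A_g\succeq0$:

$$\Phi(v,M)\le\sum_g\big(\langle b_g,v_g\rangle+\operatorname{tr}(A_gM_g)\big).$$

Apply this to the moments of the equal mixture of the point masses at $(f,g,y)$ and $(g,f,y)$. The result is (2) with $a_f=\rho_f-\operatorname{tr}A_f$, which proves the claim.

By (3), the choice $\rho_f=V$ gives risk at most $V$. By (A.1), we may also choose $\rho_f=4\operatorname{risk}(T,f)$, which gives the simultaneous bound.

For totally bounded $\mathcal F$, apply the claim with $\rho_f=V$ to a finite $\delta$-net. Taking $f=g$ in (2) shows that $q_g\ge0$. Evaluating $q_g$ at $\boldsymbol g$ and at $\boldsymbol g\pm se_i$, for a fixed $s\in(0,1]$, gives $\operatorname{tr}A_g\le V$ and $\|b_g\|_\infty\le V/s$. If the true $f$ is within $\delta$ of the net point $g$, then

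$$\mathbb E\,d(\widehat f,g)^2\le\mathbb E\,q_g(Y)\le V\big(1+\sqrt n\,\delta/s+\delta^2\big).$$

Letting $\delta\to0$ gives $R\le V$. □

*Proof of Lemma 5.* Fix $m$. Consider any symmetric distribution of pairs $(f,g)$, and let $\nu$ be its marginal. The triangle inequality through an independent draw from $\nu$ gives

$$\begin{aligned}\mathbb E\,d(f,g)^2&\le4\,\mathbb E_{\nu\otimes\nu}d^2\le4W\big(1+\|\mathbb E_\nu(\boldsymbol f-m)(\boldsymbol f-m)^\top\|\big)\\&=\max_{A\succeq0,\ \operatorname{tr}A\le1}2W\,\mathbb E(r_f^2+r_g^2).\end{aligned}$$

Since $r_f^2$ is affine in $A$, the minimax theorem gives one $A$ that satisfies the first condition in (4) for all pairs. Let $\mathcal A(m)$ be the set of these matrices.

For fixed $A$, let $\mathcal M(A)$ be the set of minimizers of the convex function $m\mapsto\sum_f\mu(f)r_f$ over the convex hull of the label vectors. Projecting $m$ onto that hull in the seminorm $\|\cdot\|_A$ increases no $r_f$. These minimizers are therefore global, and their first-order condition is the second condition in (4).

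Both correspondences have nonempty compact convex values and closed graphs. Kakutani's theorem gives a point $(m,A)\in\mathcal M(A)\times\mathcal A(m)$, which is a balanced probe. The set of triples $(\mu,m,A)$ satisfying (4) is compact, so a Borel selection exists. □

*Proof of Theorem 2.* Let $\mu$ have mean label vector $m$, and put $\lambda=\max(1,\|\operatorname{Cov}_\mu\|)$. Draw $f\sim\mu$. With probability $1/\lambda$, draw $f'\sim\mu$ independently and set

$$Y=\boldsymbol f+\boldsymbol f'-m. \tag{A.2}$$

Otherwise set $f'=f$ and $Y=\boldsymbol f$. This is a confusion, so $W\le V$.

*(a)* Fix $f,g$ with $d(f,g)^2>16W$. Let $P_f^t$ be the density of $(Z_0,\dots,Z_{t-1})$ in the simulation for $f$. The probe at time $t$ is the same function of this history in all simulations. Define the overlap

$$\omega_t:=\frac{P_f^tP_g^t}{P_f^t+P_g^t}\le\min(P_f^t,P_g^t),\qquad\Omega_t:=\int\omega_t,\qquad\Omega_0=\frac12 .$$

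*A drop in overlap requires separated label vectors.* For a balanced probe, we first show that

$$\min(1,|\psi_f-\psi_g|^2)\le\frac{5\,|u_f-u_g|^2}{r_f^2+r_g^2}.$$

Let $\delta$ be the distance between the unit vectors $(u_f,1)/r_f$ and $(u_g,1)/r_g$. Then

$$|u_f-u_g|^2=(r_f-r_g)^2+r_fr_g\delta^2 .$$

If one radius is at least twice the other, the right side of the asserted inequality is at least one. Otherwise $r_fr_g\ge\frac25(r_f^2+r_g^2)$, and the assertion follows from $\log^2(r_f/r_g)\le(r_f-r_g)^2/(r_fr_g)$.

For $a,b>0$ and probability densities $p,q$, a direct calculation gives

$$\frac{ab}{a+b}-\int\frac{abpq}{ap+bq}=\frac{a^2b^2}{(a+b)^2}\int\frac{(p-q)^2}{ap+bq}\ \le\ \frac{ab}{a+b}\int\frac{(p-q)^2}{p+q}.$$

In particular, $\Omega_t$ is nonincreasing. For the densities of $\mathcal N(\psi_f,I)$ and $\mathcal N(\psi_g,I)$, the last integral is at most $2$. It is also at most $2\int(\sqrt p-\sqrt q)^2\le|\psi_f-\psi_g|^2/2$. Combining these facts with (4) gives, for every $y\in\mathbb R^n$,

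$$\begin{aligned}d(f,g)^2(\Omega_t-\Omega_{t+1})&\le20W\int\omega_t\,\|\boldsymbol f-\boldsymbol g\|_{A_t}^2\\&\le40W\big(\mathbb E_f\|y-\boldsymbol f\|_{A_t}^2+\mathbb E_g\|y-\boldsymbol g\|_{A_t}^2\big).\end{aligned}\tag{A.3}$$

*The overlap drops within $\tau$ rounds.* Given the history, the expected increase of $\log\mu_t(f)$ in the simulation for $f$ equals

$$\mathrm{KL}\Big(\mathcal N(\psi_f^t,I)\ \Big\|\ \sum_h\mu_t(h)\,\mathcal N(\psi_h^t,I)\Big).$$

Put $w=u_f^t/r_f^t$, and consider the statistic $\frac12\langle w,Z^{(1)}\rangle$, where $Z^{(1)}$ is the first block of the observation. Its mean under $f$ is $|w|^2/2$. Under the mixture, (4) shows that $Z^{(1)}$ is a centered vector of norm at most one plus an independent standard Gaussian vector. By Hoeffding's lemma, the logarithm of the exponential moment of the statistic is at most $|w|^2/8+|w|^2/8$.

The variational formula for relative entropy thus bounds the divergence below by $|w|^2/4$. This is at least $3/16$ when $r_f^t>2$. Since $\log\mu_t(f)$ starts at $-\log N$ and never exceeds zero,

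$$\sum_{t<\tau}\mathbb P_f(r_f^t>2)\le\frac{16}3\log N .$$

The same bound holds for $g$. Because $d(f,g)^2>16W$, condition (4) forces $\max(r_f^t,r_g^t)>2$ on every history. Therefore

$$\tau\,\Omega_\tau\le\sum_{t<\tau}\Omega_t\le\frac{32}3\log N,\qquad\text{and so}\qquad\Omega_\tau\le\frac14 .$$

*Conclusion.* Sum (A.3) over $t<\tau$. Including the pairs with $d(f,g)^2\le16W$, we obtain for all $f,g,y$

$$d(f,g)^2\le16W+160W\big(\|y-\boldsymbol f\|_{\bar A_f}^2+\|y-\boldsymbol g\|_{\bar A_g}^2\big).$$

Since $\operatorname{tr}\bar A_f\le\tau$, averaging over a confusion gives $V\le(16+320\tau)W$. Taking $y=Y$ and $g=\widehat f$ gives the same bound for the risk of (5).

*(b)* Let $\mathcal F$ be the set of root-to-leaf paths in a complete binary tree of depth $k$, with $d(f,g)=\mathbf 1_{f\ne g}$. The coordinates are the internal nodes. Put $a=\sqrt k/2$. At a node on the path, $\boldsymbol f$ equals $a$ or $-a$ according to the turn taken there. Elsewhere it is zero.

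Draw $f$ uniformly. Let $f'$ branch off from $f$ at a uniformly random level and then continue uniformly. Let $\widetilde Y$ be zero at the branching node, agree with $\boldsymbol f$ and $\boldsymbol f'$ at the other nodes of their respective paths, and vanish elsewhere. This construction is symmetric in $(f,f')$.

Given $f$, the mean of $\widetilde Y$ is $(1-1/k)\boldsymbol f$. The second-moment matrix of $\widetilde Y-\boldsymbol f$ is diagonal, because there is only one branching node and the later turns of $f'$ are independent fair signs. Its entries are at most $a^2/k=1/4$. Thus $Y=\frac k{k-1}\widetilde Y$ gives a confusion, and $V=1$.

Now take any prior, and put $s=\mathbb P_{\mu\otimes\mu}(f\ne f')$. Let $J_v$ indicate that the path visits node $v$. Some node has $\operatorname{Var}J_v\ge3s/16$. To find it, follow the heavier child from the root. Either the mass first falls below $1/2$ at a node of mass at least $1/4$, or we reach a leaf of mass $p\ge1/2$. In the second case, $p(1-p)\ge(1-p^2)/4\ge s/4$.

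The two children of $v$ have indicators $\frac12(J_v\pm\boldsymbol f_v/a)$. Hence each $J_v$ is an affine function of $\boldsymbol f$ whose gradient has squared norm at most $1/(3a^2)$. It follows that $\|\operatorname{Cov}_\mu\|\ge9ks/64$, and so $W\le8/k$.

*(c)* A prior that is feasible for $S$ can be symmetrized without changing the constraint or the objective. Jensen's inequality then gives $\mathbb E\,d(f,f')^2\ge\mathbb E\,d(f,0)^2$, so $S\le W$.

For a confusion, $(f-f')/2$ lies in $\mathcal F$. Its label vector is half the difference of $Y-\boldsymbol f'$ and $Y-\boldsymbol f$, so its second-moment matrix is at most $I$. Hence $V\le4S$.

The point mass at zero is strictly feasible for $S$. Lagrange duality therefore gives $a\ge0$ and $A\succeq0$ such that

$$a+\operatorname{tr}A=S,\qquad d(f,0)^2\le a+\|\boldsymbol f\|_A^2\quad\text{for all }f\in\mathcal F. \tag{A.4}$$

By convexity, weighted least squares satisfies $\|\widehat{\boldsymbol f}-\boldsymbol f\|_A\le\|\epsilon\|_A$. Applying (A.4) to $(\widehat f-f)/2$ bounds its risk by $4a+\operatorname{tr}A\le4S$. □

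*Proof of Theorem 3.* The upper bound in Theorem 1 was proved by an argument that remains valid when $y$ is restricted to $[-1,1]^n$, since the label vectors are interior points. In the net argument, take $s=1-\beta$. Pairwise independent signs have covariance at most $I$, so $R^{\rm bin}\le V^\square$.

For the lower bound, let $(f,f',Z)$ be a confusion with $Z\in[-1,1]^n$. Let $K_f$ be $\operatorname{Cov}(Z\mid f)$ with its diagonal set to zero. Then $\|K_f\|\le1$, because both the covariance and its diagonal part lie between $0$ and $I$. Put

$$p:=\frac{(1-\beta)^2}3,\qquad D_f:=-\frac p{(1-p)(1-\beta)^2}K_f,\qquad\text{so that}\quad\|D_f\|\le\frac12 .$$

The operator norm is submultiplicative for entrywise products. Hence the entrywise sine of $\pi D_f/2$ has norm at most $\sinh(\pi/4)<1$, and adding $I$ to it gives a correlation matrix. Let $\sigma$ be the vector of signs of a centered Gaussian vector with this correlation matrix. By the arcsine identity, $\mathbb E\,\sigma_i\sigma_j=(D_f)_{ij}$ for $i\ne j$.

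With probability $p$, draw conditionally independent binary labels with mean vector $Z$. Otherwise draw them with mean vector $\boldsymbol f+(1-\beta)\sigma$. Given $f$, the labels have mean $\boldsymbol f$, and the off-diagonal part of their covariance is

$$pK_f+(1-p)(1-\beta)^2D_f=0 .$$

Uncorrelated binary variables are pairwise independent. In the first branch, $(f,f',Y)$ is symmetric in $(f,f')$. The argument for (A.1), applied on that branch, gives $R^{\rm bin}\ge pV^\square/4$.

Finally, if $\beta\le1/3$, the vector in (A.2) lies in $[-1,1]^n$. Hence $W\le V^\square$. □

For the last proof, let $C_2(E)$ be the Gaussian cotype 2 constant. It is the least $K$ such that $\sum_i\|v_i\|^2\le K^2\,\mathbb E\|\sum_i\gamma_iv_i\|^2$ for all finite sequences in $E$. We use Pisier's $K$-convexity theorem together with the duality of type and cotype, in the following form.

**Lemma A.1** ([23, 24])**.** *For each $k$ there is a constant $K_k$ such that $T_2(E)\le K_k\,C_2(E^*)$ for every Banach space $E$ that has no subspace $2$-isomorphic to $\ell_1^k$.*

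*Proof of Theorem 4.* Write $T=T_2(E)\ge1$ and fix a linear task. Take a prior that is feasible for $S$, with atoms $f_i$, masses $p_i$ and objective value $w$. Put

$$\Gamma:=\frac1{\sqrt{24}\,T}\sum_i\gamma_i\sqrt{p_i}\,f_i .$$

Then $\mathbb E\|\Gamma\|^2\le1/24$, so $\mathbb P(\Gamma\notin\mathcal F)\le1/24$.

Let $Y=X\Gamma+\epsilon$ with independent standard Gaussian noise. The map $\gamma\mapsto X\Gamma$ is a contraction, so the posterior of $\gamma$ is Gaussian with covariance at least $I/2$. For any prediction $\widehat y$, the error $U=X'\Gamma-\widehat y$ is therefore Gaussian given the data and the estimator's randomness, with conditional second moment at least $w/(48T^2)$.

Every Gaussian vector satisfies $\mathbb E|U|^4\le3(\mathbb E|U|^2)^2$. By the Paley–Zygmund inequality, $|U|^2\ge w/(96T^2)$ with probability at least $1/12$. With probability at least $1/24$, this event occurs and $\Gamma\in\mathcal F$. Hence $R^{\rm iid}\ge S/(2304T^2)$. Since $R\le4S$, the first inequality follows.

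For the converse, put $\kappa=\kappa(E)$. We show that

$$C_2(E_0^*)\le8\kappa\qquad\text{for every nonzero subspace }E_0\subset E. \tag{A.5}$$

Take nonzero $x_i\in E_0^*$ with $\sum_i\|x_i\|^2=1$. Choose $v_i\in E_0$ with $\|v_i\|=\|x_i\|$ and $x_i(v_i)=\|x_i\|^2$. By adding arbitrarily small pairs of this kind, renormalizing and passing to the limit, we may assume that the $v_i$ span $E_0$.

Choose coordinates on $E_0$ in which $\sum_iv_iv_i^\top=I$, and put $B=(\sum_ix_ix_i^\top)^{1/2}$. Duality of the trace norm and the operator norm gives

$$1=\sum_ix_i(v_i)\le\operatorname{tr}B .$$

Write $E=E_0\oplus E_1$, and give $E_1$ a Euclidean norm that dominates $\|\cdot\|$. For $L>0$, consider the task

$$Xf=(f_0,Lf_1),\qquad X'f=B^{1/2}f_0 .$$

The prior that puts mass $\|v_i\|^2$ on $v_i/\|v_i\|$ shows that $S\ge\operatorname{tr}B\ge1$. Thus $R\ge1/4$.

Under Gaussian noise $(\epsilon_0,\epsilon_1)$, let $\widehat f$ minimize $\|Y_0-g_0\|_B^2+L^{-1}|Y_1-Lg_1|^2$ over $g\in\mathcal F$. For $h=\widehat f-f$, first-order optimality gives

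$$\|h_0\|_B^2+L|h_1|^2\le\langle B\epsilon_0,h_0\rangle+\langle\epsilon_1,h_1\rangle .$$

Since $\|h_0\|\le2+|h_1|$, it follows that

$$\|h_0\|_B^2\le2\|B\epsilon_0\|_{E_0^*}+\frac{\big(\|B\epsilon_0\|_{E_0^*}+|\epsilon_1|\big)^2}{4L}.$$

The vector $B\epsilon_0$ has the law of $\sum_i\gamma_ix_i$. Take expectations, use $1/4\le R\le\kappa R^{\rm iid}$, and let $L\to\infty$. This yields $1\le8\kappa\,\mathbb E\|\sum_i\gamma_ix_i\|$, which proves (A.5).

If $E_0$ is $2$-isomorphic to $\ell_1^k$, then $E_0^*$ is $2$-isomorphic to $\ell_\infty^k$. The unit vectors of $\ell_\infty^k$ show that $C_2(E_0^*)\ge c\sqrt{k/\log(2k)}$. By (A.5), no such subspace exists once $k$ exceeds a bound that depends only on $\kappa$. Lemma A.1, together with (A.5) for $E_0=E$, now bounds $T_2(E)$ by a function of $\kappa$ alone. □
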